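Claude

*Autonomous unpublished manuscript*

Research Note

# A counting proof of the posterior bounds for robust Bayes classifiers

## Abstract

A naive Bayes classifier trained on incomplete data has one posterior distribution for each way of filling in the missing entries. Ramoni and Sebastiani showed that all these distributions lie within explicit, non-trivial intervals. Their proof builds on an earlier estimation theorem and solves two successive optimization problems by convex analysis. This note proves the same theorem directly from the definitions. When the posterior odds are written in terms of suitable counts, each count occurs only once, and both bounds can be read off the formula. The argument covers any number of classes and any pattern of missing attribute values and class labels. Its equality cases show exactly when each bound is attained.

*Keywords:* Naive Bayes; Incomplete data; Posterior odds; Probability intervals

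## 1. Introduction

A naive Bayes classifier (NBC) labels a new case by combining frequencies collected from a training set. If some training entries are unknown, these frequencies are known only within limits, and so are the posterior probabilities of the classes. The *Robust Bayes Classifier* of Ramoni and Sebastiani [7] therefore reports an interval for each class. Their main result [7, Theorem 2] states that this interval excludes 0 and 1 and contains the posterior probability given by every completion of the data. The proof imports bounds on the individual estimates from [8], optimizes the posterior over a hyper-rectangle of likelihoods, and optimizes again over the class distributions allowed by a system of reachable intervals [4].

Related bounds have been obtained in several settings. Zaffalon [10] computes posterior intervals for an NBC whose local distributions range over convex sets, and Detavernier and De Bock [5] use that model to measure the robustness of predictions. Caprio et al. [2], extending Wasserman and Kadane [9], bound a posterior probability by treating the numerator and the denominator of its odds separately. These results start from given sets of distributions and leave an optimization over the prior to be carried out. Corani and Zaffalon [3] and Bian et al. [1] work with extreme counts in an incomplete training set, but assume that every class label is recorded.

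The first contribution of this note is a proof of the full theorem that uses no earlier result and no optimization over distributions. It borrows two familiar devices. One is the passage to odds, as in [2,10]. The other comes from interval analysis [6]: before bounding a formula, rewrite it so that each variable occurs once. Applied to counts, these devices handle training and classification in a single step. The second contribution is a necessary and sufficient condition for each bound to be attained. It includes the tightness theorem for fully labeled data [7, Theorem 3].

## 2. Naive Bayes classifiers

Let the class variable $C$ have values $c_1,\dots,c_q$, with $q\ge 2$. Let each of the attributes $A_1,\dots,A_m$, with $m\geq 1$, have finitely many values $a_{il}$, at least two. The prior is given by positive numbers $\alpha_h$ for the classes $c_h$ and $\alpha_{ihl}$ for the pairs $(a_{il},c_h)$. Throughout, we fix a case $e=\{a_{1k},\dots,a_{mk}\}$ to be classified. As in [7], the index $k$ may depend on the attribute.

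A complete training set affects the classification of $e$ through three families of *counts*:

$$
\begin{aligned}
w_h&=\alpha_h+\#\{\text{cases with } C=c_h\},\\
u_{ih}&=\alpha_{ihk}+\#\{\text{cases with } C=c_h,\ A_i=a_{ik}\},\\
v_{ih}&=\textstyle\sum_{l\ne k}\alpha_{ihl}+\#\{\text{cases with } C=c_h,\ A_i\ne a_{ik}\}.
\end{aligned}
$$

Thus $u_{ih}$ counts agreements with $e$ and $v_{ih}$ counts disagreements. The total $N=\sum_h w_h$ depends only on the prior and the number of cases. The Bayesian estimates are $p(c_h)=w_h/N$ and $p(a_{ik}\mid c_h)=u_{ih}/(u_{ih}+v_{ih})$, so the NBC returns

$$
p(c_j\mid e)=\frac{w_jx_j}{\sum_h w_hx_h},
\qquad\text{where}\qquad
x_h=\prod_{i=1}^m\frac{1}{1+v_{ih}/u_{ih}}. \tag{1}
$$

## 3. Robust estimation

Now let $\mathcal D$ be a training set in which any attribute values and class labels may be missing. This section only recalls the definitions of [7] and expresses them in terms of counts.

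**Definition 1** (*Consistency*). A *completion* of $\mathcal D$ replaces each missing entry by a value of the corresponding variable. An interval is *consistent* for $p(c_j\mid e)$ if it contains the value (1) for every completion. It is *non-trivial* if both its endpoints lie in $(0,1)$. A consistent interval is *tight* if each endpoint is attained by some completion.

Write $n(c_h)$ for the number of cases in $\mathcal D$ labeled $c_h$ and $n(?)$ for the number of unlabeled cases. Write $n_i(a,c)$ for the number of cases in which $(A_i,C)$ is recorded as $(a,c)$, where either entry may be the symbol "?" for a missing value. The *virtual frequencies* of [7] are

$$
\begin{aligned}
\overline n_{ih}&=n_i(?,c_h)+n_i(a_{ik},?)+n_i(?,?),\\
\underline n_{ih}&=n_i(?,c_h)+\textstyle\sum_{l\ne k}n_i(a_{il},?)+n_i(?,?).
\end{aligned} \tag{2}
$$

We set

$$
\begin{aligned}
\underline w_h&=\alpha_h+n(c_h), & \overline w_h&=\underline w_h+n(?),\\
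\underline u_{ih}&=\alpha_{ihk}+n_i(a_{ik},c_h), & \overline u_{ih}&=\underline u_{ih}+\overline n_{ih},\\
\underline v_{ih}&=\textstyle\sum_{l\ne k}[\alpha_{ihl}+n_i(a_{il},c_h)],\quad & \overline v_{ih}&=\underline v_{ih}+\underline n_{ih}.
\end{aligned}
$$

Every completion has $N=\sum_h\underline w_h+n(?)$. The robust estimates defined in [7, Eqs. (5) and (6)] are $\underline p(c_h)=\underline w_h/N$ and $\overline p(c_h)=\overline w_h/N$, together with

$$
\begin{aligned}
\underline p(a_{ik}\mid c_h)&=\frac{\underline u_{ih}}{\underline u_{ih}+\underline v_{ih}+\underline n_{ih}}=\frac1{1+\overline v_{ih}/\underline u_{ih}},\\[4pt]
\overline p(a_{ik}\mid c_h)&=\frac{\underline u_{ih}+\overline n_{ih}}{\underline u_{ih}+\underline v_{ih}+\overline n_{ih}}=\frac1{1+\underline v_{ih}/\overline u_{ih}}.
\end{aligned} \tag{3}
$$

We abbreviate $\underline x_h=\prod_i\underline p(a_{ik}\mid c_h)$ and $\overline x_h=\prod_i\overline p(a_{ik}\mid c_h)$.

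## 4. Robust classification

We first prove the posterior bounds and then determine when they are attained.

### 4.1. Posterior probability intervals

**Theorem 1** (Ramoni and Sebastiani [7, Theorem 2]). *For any incomplete training set $\mathcal D$ and any class $c_j$, put*

$$
p_{sup}(c_j\mid e)=\frac{\overline p(c_j)\,\overline x_j}{\overline p(c_j)\,\overline x_j+\sum_{h\ne j}\underline p(c_h)\,\underline x_h},
\qquad
p_{inf}(c_j\mid e)=\frac{\underline p(c_j)\,\underline x_j}{\underline p(c_j)\,\underline x_j+\max_{g\ne j}f_g},
$$

*where $f_g=\overline p(c_g)\,\overline x_g+\sum_{h\ne j,g}\underline p(c_h)\,\overline x_h$. Then $[p_{inf}(c_j\mid e),\,p_{sup}(c_j\mid e)]$ is consistent and non-trivial.*

**Proof.** Fix a completion. The two lines of (2) count the incomplete pairs $(A_i,C)$ that could add to $u_{ih}$ and to $v_{ih}$, respectively. Hence $\underline u_{ih}\le u_{ih}\le\overline u_{ih}$ and $\underline v_{ih}\le v_{ih}\le\overline v_{ih}$, and comparing (1) with (3) gives $\underline x_h\le x_h\le\overline x_h$.

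In the sum $\sum_{h\neq j}w_hx_h$, the prior and the labeled cases contribute $\sum_{h\ne j}\underline w_hx_h$. Each of the $n(?)$ unlabeled cases contributes either $0$ or some $x_g$ with $g\ne j$. Since also $\underline w_j\le w_j\le\overline w_j$,

$$
\frac{\sum_{h\ne j}\underline w_h\,\underline x_h}{\overline w_j\,\overline x_j}
\;\le\;
\frac{\sum_{h\ne j}w_h\,x_h}{w_j\,x_j}
\;\le\;
\frac{\sum_{h\ne j}\underline w_h\,\overline x_h+n(?)\max_{g\ne j}\overline x_g}{\underline w_j\,\underline x_j}. \tag{4}
$$

The last numerator equals $N\max_{g\ne j}f_g$, because $\underline w_g+n(?)=\overline w_g$. The decreasing map $t\mapsto1/(1+t)$ therefore turns (4) into

$$
p_{sup}(c_j\mid e)\ \ge\ p(c_j\mid e)\ \ge\ p_{inf}(c_j\mid e).
$$

The three ratios in (4) are positive and finite, so their images lie in $(0,1)$. □

The proof uses the positivity of the prior only to ensure that $\underline w_h$ and $\underline u_{ih}$ are positive. It thus applies whenever the lower estimates are positive, which the original proof also requires.

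### 4.2. When are the intervals tight?

Call a training case a *copy of $e$* if all its attribute values are recorded and agree with $e$. The next result comes from inspecting equality in (4). For fully labeled data, the completions used in its proof are the extreme ones that also appear in [1].

**Theorem 2.** *Fix a class $c_j$.*

(i) *Some completion attains $p_{sup}(c_j\mid e)$ if and only if every unlabeled case is a copy of $e$.*

(ii) *Some completion attains $p_{inf}(c_j\mid e)$ if and only if every unlabeled case is a copy of $e$ and, in addition, $q=2$ or $n(?)=0$.*

*In particular, the interval is tight whenever all labels are recorded.*

**Proof.** Suppose that every unlabeled case is a copy of $e$. Then $\underline n_{ih}=n_i(?,c_h)$ and $\overline n_{ih}=n_i(?,c_h)+n(?)$. Consequently:

- $x_h=\overline x_h$ if $c_h$ receives all the unlabeled cases and its missing attribute values are filled in to agree with $e$;
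- $x_h=\underline x_h$ if $c_h$ receives none of them and its missing attribute values are filled in to disagree with $e$.

Treating $c_j$ in the first way and all other classes in the second gives equality on the left of (4). If $q=2$ or $n(?)=0$, we can also treat $c_j$ in the second way and all other classes in the first, which gives equality on the right.

For the converses, suppose that some class $c_h$ has $w_h=\underline w_h$ and $x_h=\underline x_h$. The first equality says that $c_h$ receives no unlabeled case. The second forces $v_{ih}=\overline v_{ih}$ for all $i$, so every case counted by $\underline n_{ih}$ has class $c_h$ in the completion. Hence no $\underline n_{ih}$ counts an unlabeled case. By (2), every unlabeled case is a copy of $e$.

Equality on the left of (4) forces this situation for each $h\ne j$, which proves (i). Equality on the right forces it for $h=j$. It also forces $x_h=\overline x_h$, and hence $u_{1h}=\overline u_{1h}$, for all $h\ne j$. An unlabeled copy of $e$ is counted by every $\overline n_{1h}$, so it would have to be assigned to all $q-1$ classes other than $c_j$. Thus $q=2$ or $n(?)=0$. □

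When $n(?)=0$, we have $\underline p(c_h)=\overline p(c_h)=p(c_h)$, and every $f_g$ equals $\sum_{h\ne j}p(c_h)\overline x_h$. The bounds then become Eqs. (11) and (12) of [7], and the last assertion of Theorem 2 is Theorem 3 of that paper.

## 5. Evaluation

### 5.1. Comparison with earlier proofs

The only earlier proof of the full statement known to us is the one in [7]. Table 1 shows what replaces each of its steps.

**Table 1.** Steps in the two proofs of Theorem 1

| Task | Proof in [7] | Present proof |
|---|---|---|
| Bound the estimates | Estimation theorem cited from [8] | Ranges of the counts, read from (2) |
| Vary the likelihoods | Convex analysis on a hyper-rectangle, giving two auxiliary functions | Substitution in the odds |
| Describe the class distributions | Reachable intervals [4] | Not needed |
| Vary the class distribution | Two constrained optimizations, one through a third auxiliary function and extreme points | Each unlabeled case adds between $0$ and $\max_{g\ne j}\overline x_g$ |

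The shortest alternative we can assemble from other work uses the first inequality of [2, Theorem 1], whose proof contains the same passage to odds as (4). That inequality is stated in terms of likelihood envelopes and of a supremum and an infimum over priors. To reach Theorem 1 from it, one must still bound the envelopes from the data, describe a set of priors covering all completions, and evaluate the extrema for $c_j$ and for its complement. A derivation from [10] needs the same inputs and a fractional optimization over class distributions.

Counts avoid these intermediate objects for two reasons. Separating agreements from disagreements removes the variable shared by the numerator and the denominator of each estimate. Leaving the class weights unnormalized lets us bound the effect of missing labels one case at a time.

### 5.2. An example

Take three classes, one binary attribute and all prior parameters equal to 1. Let $\mathcal D$ consist of a single unlabeled copy of $e$. Then $\underline w_h=1$, $\overline w_h=2$, $\underline x_h=1/2$ and $\overline x_h=2/3$ for every $h$. The outer ratios in (4) are $3/4$ and $4$, so the interval is $[1/5,\,4/7]$.

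Assigning the case to $c_j$ gives $p(c_j\mid e)=4/7$, and assigning it to either other class gives $3/14>1/5$. As Theorem 2 states, the upper bound is attained and the lower bound is not.

## 6. Conclusions

The posterior intervals of the Robust Bayes Classifier follow from one chain of inequalities for the odds, written in terms of counts. The same chain gives non-triviality and settles tightness. The intervals are tight exactly when all labels are recorded, or when there are two classes and every unlabeled case is a copy of the case being classified. In all other situations they are loose, because the extreme counts require incompatible labels for the same training case.

## References

[1] S. Bian, X. Ouyang, Z. Fan, P. Koutris, Naive Bayes classifiers over missing data: Decision and poisoning, in: Proc. ICML, 2024; arXiv:2303.04811.

[2] M. Caprio, Y. Sale, E. Hüllermeier, I. Lee, A novel Bayes' theorem for upper probabilities, arXiv:2307.06831, 2023.

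[3] G. Corani, M. Zaffalon, Learning reliable classifiers from small or incomplete data sets: The naive credal classifier 2, J. Machine Learning Res. 9 (2008) 581–621.

[4] L.M. de Campos, J.F. Huete, S. Moral, Probability intervals: A tool for uncertain reasoning, Internat. J. Uncertainty, Fuzziness and Knowledge-Based Systems 2 (1994) 167–196.

[5] A. Detavernier, J. De Bock, Local robustness quantification for naive Bayes classifiers and generative forests: A general approach, arXiv:2609.11366, 2026.

[6] R.E. Moore, Interval Analysis, Prentice-Hall, Englewood Cliffs, NJ, 1966.

[7] M. Ramoni, P. Sebastiani, Robust Bayes classifiers, Artificial Intelligence 125 (2001) 209–226.

[8] M. Ramoni, P. Sebastiani, Robust learning with missing data, Machine Learning 45 (2001) 147–170.

[9] L.A. Wasserman, J.B. Kadane, Bayes' theorem for Choquet capacities, Ann. Statist. 18 (1990) 1328–1339.

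[10] M. Zaffalon, The naive credal classifier, J. Statist. Plann. Inference 105 (2002) 5–21. Earlier version: A credal approach to naive classification, in: Proc. ISIPTA '99, Ghent, 1999.
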